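# Asymptotically Optimal Recovery of Power-Law Signals Using Iterative Proximal Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a power-law signal can be recovered from $m$ noiseless, non-adaptive linear measurements. The signal has $n$ independent entries with tail index $q\in(0,2)$, drawn from a class of Gaussian scale mixtures that includes the generalized Pareto, Student and symmetric stable laws. We assume that $m/n\to0$ and $m/\ln(n/m)\to\infty$. To first order, the smallest attainable squared error is that of the best $k$-term approximation, where $k=(1/q-1/2)\,m/\ln(n/m)$. With a Gaussian matrix, iterative proximal projection with a suitably tuned SCAD shrinkage comes arbitrarily close to this error in polynomial time, for any fixed extrapolation weight in $[0,1)$. No other matrix and decoder achieve a smaller leading constant, whatever their computational cost. The lower bound rests on an extension of the monotonicity of entropy to weakly dependent sums.**

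***Index Terms*—Compressed sensing, compressible priors, iterative proximal projection, SCAD, entropy power inequality**

## I. Introduction

Signals met in practice are seldom exactly sparse. Since the first papers on compressed sensing [2], [3], the standard model for them has been a vector $\mathbf x^*\in\mathbb R^n$ whose sorted magnitudes decay like a power of the rank. From $m$ random measurements $\mathbf y=\mathbf A\mathbf x^*$, such a vector can be recovered about as well as if its $m/\ln(n/m)$ largest entries were known. This statement holds up to unspecified constants. It therefore cannot rank two good decoders, or tell whether a designed matrix would beat a random one.

Ghayem *et al.* [1] introduced iterative proximal projection (IPP), which alternates a non-convex shrinkage with a projection onto the measurement constraint, adds an extrapolation step, and gradually lowers the threshold. With the SCAD shrinkage [6], IPP was among the best methods in their experiments on generalized Pareto signals. They left open a theoretical explanation of its small mean-squared error.

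In this paper, we compute that error under strong undersampling and show that it cannot be improved. For independent entries with $\mathbb P(|x_i^*|>u)\sim u^{-q}$, $0<q<2$, put

$$L=\ln\frac nm,\qquad k=\Big(\frac1q-\frac12\Big)\frac mL,\qquad \tau=\Big(\frac nk\Big)^{1/q},\qquad \mathcal D=\frac{q}{2-q}\,k\tau^2=\frac{m\tau^2}{2L}.\tag{1}$$

We consider noiseless, non-adaptive measurements in the regime

$$m/n\to0,\qquad m/L\to\infty.\tag{2}$$

We first prove that IPP with a Gaussian matrix reaches the squared error $\mathcal D$, up to a factor arbitrarily close to one. We then prove, under a regularity condition on the prior, that no matrix and decoder do better. In this regime there is thus no first-order gain from designing the matrix or from unlimited computation. Locating one large entry costs about $L$ nats, so the result says that a linear measurement is worth exactly $1/q-1/2$ nats of location information.

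Section II states the results and compares them with earlier work, and Section III concludes. The proofs are in the appendices.

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf A^\dagger$ is the pseudo-inverse. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, in nats. Limits are taken under (2) with the prior fixed, and "w.h.p." means with probability tending to one.

## II. Optimal Recovery of Power-Law Signals

### A. Background on compressible priors

Following [4], [5], we take the entries of $\mathbf x^*$ to be independent copies of a variable $X$. We use two assumptions.

**(A1)** $\mathbb P(|X|>u)\sim u^{-q}$ as $u\to\infty$, with $q\in(0,2)$.

**(A2)** $X=\sqrt V\,G$, where $G\sim\mathcal N(0,1)$ is independent of $V>0$, $\mathbb E\ln(1+1/V)<\infty$, and $\mathbb P(V>v)=c_Vv^{-q/2}(1+O(v^{-\gamma}))$ as $v\to\infty$, for some $c_V,\gamma>0$.

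The generalized Pareto law of [1, Sec. III-E], at unit scale, is symmetric with $\mathbb P(|X|>u)=(1+u)^{-q}$. For $q<2$ it satisfies both assumptions. Indeed, it is a Laplace variable divided by an independent Gamma$(q,1)$ variable $\Gamma$. Hence $V=2E/\Gamma^2$ with $E$ standard exponential, and $\gamma=1/2$. After rescaling, both assumptions also hold for the Student law with $q$ degrees of freedom ($V$ is inverse Gamma) and the symmetric $q$-stable law ($V$ is positive $q/2$-stable).

Integrating (A1) gives

$$\mathbb E[X^2;|X|\le u]\sim\frac q{2-q}u^{2-q},\qquad \mathbb E\min(X^2,u^2)\sim\frac2{2-q}u^{2-q}.\tag{3}$$

Thus about $k$ entries of $\mathbf x^*$ exceed $\tau$, and $\mathcal D$ is asymptotically the squared error of its best $\lfloor k\rfloor$-term approximation.

### B. Algorithm and main results

For $\alpha>0$ and $a>2$, the SCAD penalty $p_{\alpha,a}$ is the even function with $p_{\alpha,a}(0)=0$ and

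$$p_{\alpha,a}'(z)=\min\Big\{\alpha,\frac{(a\alpha-z)_+}{a-1}\Big\},\qquad z>0.$$

Let $\mathcal T_{\alpha,a}$ be its proximal mapping, applied entrywise. Algorithm 1 runs iteration (14) of [1] with this shrinkage. We specify $a$, the initial threshold and the stopping tests. We also restart the extrapolation at each threshold and return the sparse variable.

**Algorithm 1** IPP for power-law signals

1. **Inputs:** $\mathbf y$, $\mathbf A$, $\eta\in(0,1/8)$, $c\in(0,1)$, $w\in[0,1)$.
2. **Initialization:** $a=1+\frac{n}{(1-\eta)m}$ and $\mathbf x=\mathbf A^\dagger\mathbf y$. Let $\alpha$ be the smallest integer power of $c$ that is at least $\sqrt{m/n}\,\|\mathbf x\|$.
3. $\mathbf x^-\leftarrow\mathbf x$.
4. $\tilde{\mathbf x}\leftarrow\mathbf x+w(\mathbf x-\mathbf x^-)$, then $\mathbf x^-\leftarrow\mathbf x$.
5. $\mathbf z\leftarrow\mathcal T_{\alpha,a}(\tilde{\mathbf x})$, then $\mathbf x\leftarrow\mathbf z+\mathbf A^\dagger(\mathbf y-\mathbf A\mathbf z)$.
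6. If $\|\mathbf x-\tilde{\mathbf x}\|>\alpha\sqrt m/L$, go to line 4.
7. If $\sqrt{2L/n}\,\|\mathbf x-\mathbf z\|<(1-5\eta)\alpha$, set $\alpha\leftarrow c\alpha$ and go to line 3.
8. **Output:** $\mathbf z$.

**Theorem 1.** *Assume (A1) and (2), and let $\mathbf A$ have i.i.d. centered Gaussian entries, independent of $\mathbf x^*$. For every $\eta\in(0,1/8)$ there is $c_0=c_0(q,\eta)<1$ such that the following holds for all fixed $c\in[c_0,1)$ and $w\in[0,1)$. W.h.p., Algorithm 1 stops after $O((n/m)L\ln k)$ executions of line 5, and*

$$\|\mathbf z-\mathbf x^*\|^2\le(1-7\eta)^{-4/q}\,\mathcal D.$$

*Proof:* See Appendix A.

**Theorem 2.** *Assume (A1), (A2) and (2). For each $n$, let $\mathbf A$ be any real $m\times n$ matrix, and let $\hat{\mathbf x}$ be any measurable function of $\mathbf A\mathbf x^*$. Both may depend on the prior and on shared randomness independent of $\mathbf x^*$. Then*

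$$\liminf\ \mathbb E\min\Big\{\frac{\|\hat{\mathbf x}-\mathbf x^*\|^2}{\mathcal D},\ \frac2q\Big\}\ge1.$$

*In particular, no scheme achieves $\|\hat{\mathbf x}-\mathbf x^*\|^2\le\rho\mathcal D$ w.h.p. for a fixed $\rho<1$.*

*Proof:* See Appendix C.

**Remark 1.** Algorithm 1 is not given $q$, $k$ or $\tau$. Line 7 finds the final threshold from the residual. The prior only affects how small $\eta$ and $1-c$ must be for a desired accuracy.

**Remark 2.** The choice $a\approx n/m$ makes the scalar problem that governs each entry just strongly convex. This is consistent with the large values of $a$ favored in [1]. The experiments there have $m/n=0.4$, however, and lie outside (2).

**Remark 3.** Theorem 2 needs some condition beyond (A1). If $X$ is integer valued, one measurement with rationally independent coefficients determines $\mathbf x^*$.

### C. An entropy inequality for weakly dependent sums

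The constant in (1) comes from the following count, which Appendix C makes rigorous. Delete a small random fraction $\theta$ of the entries of $\mathbf x^*$. For a power law, this has the same effect as scaling the signal by $(1-\theta)^{1/q}$. The entropy of $\mathbf y$ therefore falls by about $\theta m/q$.

Suppose that the decoder locates $j$ large entries. Deleting a fraction $\theta$ of them removes $\theta jL$ nats. The other entries act as noise, and thinning them should remove at least $\theta m/2$ nats more. This gives $jL\le(1/q-1/2)m$.

For independent summands, the last step is the monotonicity of entropy of Artstein, Ball, Barthe and Naor [7], [8]. The entries that a decoder misses are not independent, so we need the following extension.

**Proposition 1.** *Let $N\ge2$ and $t=1-1/N$. Let $\mathbf u_1,\dots,\mathbf u_N$ be square-integrable random vectors in $\mathbb R^d$ with sum $\mathbf u$, and let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_d)$ be independent of them. Suppose that $I(\mathbf u_\ell;(\mathbf u_j)_{j\ne\ell})\le\kappa$ and $\mathbb E\|\mathbf u-\mathbf u_\ell\|^2\le M$ for every $\ell$. Then, for all $s>0$ and $\Lambda\ge1$,*

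$$h(\mathbf u+\sqrt s\,\mathbf g)\ge\frac1N\sum_{\ell=1}^Nh(\mathbf u-\mathbf u_\ell+\sqrt{ts}\,\mathbf g)+\frac d2\ln\frac1t-4\Lambda\sqrt{\kappa d}-\frac{Me^{-\Lambda}}s.$$

*Proof:* See Appendix B.

### D. Relation to prior art

*1) Bounds for all matrices:* Gelfand widths give the worst-case error over $\ell_q$ balls up to constants [3], [9]. Price and Woodruff [10] and Candès and Davenport [11] obtain lower bounds for arbitrary matrices by information arguments with Gaussian noise, again up to constants. Sharp measurement rates are known for mixtures of discrete and continuous laws at fixed $m/n$ [12], [13]. They concern exact or noise-stable recovery, and do not give the error for a continuous prior.

*2) Sharp results for Gaussian matrices:* Donoho *et al.* [14] found the minimax error of $\ell_1$ decoding over $\ell_q$ balls. The Bayes error is known at fixed $m/n$ under moment conditions [15]. For sublinear sparsity and equal amplitudes, the known threshold of message passing is strictly above the optimal one [16], [17]. We are not aware of an earlier sharp constant for power-law priors over all matrices, or of an efficient decoder shown to attain it.

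*3) Techniques:* Following a non-convex regularization path by restricted convexity is the approach of [18]; see also [19]. SCAD continuation is studied by statistical physics methods in [20]. The benefit of unequal amplitudes for successive detection appears in [21]. Our proof of Proposition 1 follows the Fisher information argument of [8], and replaces its variance inequality by one that tolerates dependence. Weak Gaussian observations are used in a related way in [22]. An entropy power inequality for two dependent summands, under different conditions, is given in [23].

## III. Conclusions and Future Works

Under (A1), (A2) and (2), the first-order limit of noiseless, non-adaptive linear sensing is $\mathcal D$. IPP with a Gaussian matrix approaches it for every fixed extrapolation weight below one. In this regime, no other weight, penalty or matrix can lower the leading constant.

The optimal matrix at fixed $m/n$ remains unknown. It would also be useful to include measurement noise, and to decide whether the probability of beating $\mathcal D$ by a fixed factor must tend to zero. Theorem 2 only bounds that probability away from one.

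## Appendix A
## Proof of Theorem 1

Let $\delta=m/n$, $\boldsymbol\Pi=\mathbf A^\dagger\mathbf A$ and $\boldsymbol\Phi=\boldsymbol\Pi/\sqrt\delta$. Write $\lambda=\alpha/\delta$ and $J_\lambda(\mathbf z)=\delta^{-1}\sum_ip_{\alpha,a}(z_i)$. Each summand of $J_\lambda$ has slope $\lambda$ at $0^+$ and becomes convex when $(1-\eta)z_i^2/2$ is added. For large $n$, it is constant on $|z_i|\ge(1+2\eta)\lambda$ and bounded by $2\lambda^2$. Also, $c^2J_\lambda\le J_{c\lambda}\le J_\lambda$. Define

$$F_\lambda(\mathbf z)=\tfrac12\|\boldsymbol\Phi(\mathbf z-\mathbf x^*)\|^2+J_\lambda(\mathbf z),\qquad F^\circ_\lambda(\mathbf z)=\tfrac12\|\mathbf z-\mathbf x^*\|^2+J_\lambda(\mathbf z).$$

The function $F_\lambda^\circ$ is $\eta$-strongly convex. Let $\mathbf z_\lambda$ be its minimizer, and put $\mathbf d_\lambda=\mathbf x^*-\mathbf z_\lambda$. We show that the algorithm tracks $\mathbf z_\lambda$.

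*Properties of the signal.* The $i$th entry of $\mathbf d_\lambda$ equals $x_i^*$ if $|x_i^*|\le\lambda$, vanishes if $|x_i^*|\ge(1+2\eta)\lambda$, and never exceeds $|x_i^*|$ in magnitude. Put $r(\lambda)=\sqrt{2L/m}\,\|\mathbf d_\lambda\|/\lambda$. W.h.p., uniformly in $\lambda\ge\tau$,

$$(\tau/\lambda)^{q/2}-o(1)\le r(\lambda)\le(1+2\eta)(\tau/\lambda)^{q/2}+o(1),\tag{4}$$

$$F_\lambda^\circ(\mathbf z_\lambda)\le2\sum_i\min(x_i^{*2},\lambda^2)\le C_0k\lambda^2,\qquad C_0=C_0(q).\tag{5}$$

For fixed $\lambda/\tau$, these follow from (3) and Chebyshev's inequality, since $k\to\infty$. Monotonicity of the truncated sums gives uniformity for bounded $\lambda/\tau$. Larger values are covered because $\sum_i\min(x_i^{*2}/\lambda^2,1)$ decreases in $\lambda$.

W.h.p., the set $S=\{i:|x_i^*|>\eta\tau/4\}$ has $O(k)$ elements. Moreover, $\|\mathbf x^*\|$ is of order $n^{1/q}=k^{1/q}\tau$ in probability. We condition on a signal with these properties and with $\tau\ll\|\mathbf x^*\|\ll k^{2/q}\tau$.

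Define $\lambda_*$ by $(\tau/\lambda_*)^{q/2}=1-3\eta$. Let $\mathcal G$ be the set of numbers $c^j/\delta$, $j\in\mathbb Z$, in $[\lambda_*,k^{2/q}\tau]$. It has $O(\ln k)$ elements, and (4) gives $r(\lambda)\le1-\eta$ on it. In particular, $\|\mathbf d_\lambda\|=O(\sqrt k\lambda)$. All estimates below are uniform on $\mathcal G$.

**Lemma 1.** *Let $\boldsymbol\xi_\lambda=(\boldsymbol\Pi/\delta-\mathbf I)\mathbf d_\lambda$. There is $C_1=C_1(q)$ such that w.h.p., for all $\mathbf h\in\mathbb R^n$ and $\lambda\in\mathcal G$,*

$$\big|\|\boldsymbol\Phi\mathbf h\|-\|\mathbf h\|\big|\le\tfrac\eta8\|\mathbf h\|+C_1\|\mathbf h_{S^c}\|_1/\sqrt k,\tag{6}$$

$$\langle\boldsymbol\xi_\lambda,\mathbf h\rangle\le(1-\tfrac\eta2)\lambda\|\mathbf h_{S^c}\|_1+o(\sqrt k\lambda)\|\mathbf h\|,\qquad \|\boldsymbol\Phi\mathbf d_\lambda\|=(1+o(1))\|\mathbf d_\lambda\|.\tag{7}$$

*Proof:* For $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$, let $R(\mathbf g)=\|\mathbf g_S\|+\|(|\mathbf g|-\sqrt{2L})_+\|$. Then

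$$|\langle\mathbf g,\mathbf h\rangle|\le R(\mathbf g)\|\mathbf h\|+\sqrt{2L}\,\|\mathbf h_{S^c}\|_1.\tag{8}$$

The second term of $R$ has mean square $O(ne^{-L}L^{-3/2})=o(k)$. Hence $R(\mathbf g)=O(\sqrt k)$ in mean and, by Gaussian concentration, with probability $1-e^{-k}$.

Normalize the entries of $\mathbf A$ to variance $1/m$, which does not affect the algorithm. By (8), the set $T=\{\|\mathbf h\|\le1,\ \|\mathbf h_{S^c}\|_1\le\zeta\sqrt k\}$ has Gaussian width $\omega(T)\le(\zeta\sqrt{2/q}+o(1))\sqrt m$. The matrix deviation inequality [24] gives

$$\sup_T\big|\|\mathbf A\mathbf h\|-\|\mathbf h\|\big|\le C(\omega(T)+u)/\sqrt m$$

with probability at least $1-2e^{-u^2}$. Take $u=\sqrt k$. Since $\delta\mathbf A\mathbf A^T-\mathbf I\to0$ in operator norm, $\|\boldsymbol\Phi\mathbf h\|=(1+o(1))\|\mathbf A\mathbf h\|$ uniformly. So the deviation of $\boldsymbol\Phi$ on $T$ is at most $C_1\zeta$. Choosing $\zeta=\eta/(8C_1)$ and using homogeneity proves (6).

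Next fix $\lambda$, and write $\mathbf d=\mathbf d_\lambda$ and $b=\|\boldsymbol\Pi\mathbf d\|^2/\|\mathbf d\|^2$. By rotation invariance,

$$\boldsymbol\Pi\mathbf d=b\,\mathbf d+\sqrt{b(1-b)}\,\|\mathbf d\|\,\mathbf g^\perp/\|\mathbf g^\perp\|,$$

where $\mathbf g^\perp$ is the projection of a standard Gaussian $\mathbf g$ onto $\mathbf d^\perp$. Outside probability $e^{-\Omega(k)}$, we have $b/\delta=1+O(\sqrt{k/m})$, $\|\mathbf g^\perp\|\sim\sqrt n$, $|\langle\mathbf g,\mathbf d\rangle|\le\sqrt k\|\mathbf d\|$ and $R(\mathbf g)=O(\sqrt k)$. Then

$$\boldsymbol\xi_\lambda=o(1)\,\mathbf d+(1+o(1))\|\mathbf d\|\,\mathbf g/\sqrt m,$$

with scalar coefficients. Now (8), $r(\lambda)\le1-\eta$ and a union bound over $\mathcal G$ give (7). ∎

Put $\theta=\eta/(16C_1)$. A *stage* is one run of lines 3–6 at a fixed threshold. It begins with $\mathbf x=\mathbf z_0+\boldsymbol\Pi(\mathbf x^*-\mathbf z_0)$, where $\mathbf z_0$ is the last value of $\mathbf z$, or $\mathbf 0$ in the first stage.

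**Lemma 2.** *On the event of Lemma 1, suppose that $\lambda\in\mathcal G$ and*

$$\|\mathbf z_0-\mathbf z_\lambda\|\le\tfrac12\theta\sqrt k\lambda,\qquad F_\lambda(\mathbf z_0)-F_\lambda(\mathbf z_\lambda)\le\tfrac1{20}\eta\theta^2k\lambda^2.\tag{9}$$

*Then the stage ends after $O(L/\delta)$ iterations. At its final point $\mathbf z$, the quantities $\|\mathbf z-\mathbf z_\lambda\|^2$, $\|\boldsymbol\Phi(\mathbf z-\mathbf z_\lambda)\|^2$ and $F_\lambda(\mathbf z)-F_\lambda(\mathbf z_\lambda)$ are all at most $o(k\lambda^2)$.*

*Proof:* Write $\mathbf h=\mathbf z-\mathbf z_\lambda$ and

$$Q=\tfrac\eta4\|\mathbf h\|^2+\tfrac\eta8\lambda\|\mathbf h_{S^c}\|_1,\quad \Psi=\|\mathbf h\|^2-\|\boldsymbol\Phi\mathbf h\|^2,\quad \Gamma=F_\lambda^\circ(\mathbf z)-F_\lambda^\circ(\mathbf z_\lambda)-\langle\boldsymbol\xi_\lambda,\mathbf h\rangle.$$

Off $S$, we have $(\mathbf z_\lambda)_i=0$ and $|x_i^*|\le\eta\lambda/4$. Strong convexity therefore gives

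$$F_\lambda^\circ(\mathbf z)-F_\lambda^\circ(\mathbf z_\lambda)\ge\tfrac\eta2\|\mathbf h\|^2+(1-\tfrac\eta4)\lambda\|\mathbf h_{S^c}\|_1.$$

On the ball $\|\mathbf h\|\le\theta\sqrt k\lambda$, (7) then yields $\Gamma\ge2Q-o(k\lambda^2)$. Also, (6) and $\Psi\le2\|\mathbf h\|(\|\mathbf h\|-\|\boldsymbol\Phi\mathbf h\|)$ yield $\Psi\le Q$. Expanding the squares, we obtain on this ball

$$F_\lambda(\mathbf z)-F_\lambda(\mathbf z_\lambda)=\Gamma-\Psi/2\ge Q-o(k\lambda^2).\tag{10}$$

Every $\mathbf v\in\partial F_\lambda(\mathbf z)$ is a subgradient of the convex function $F_\lambda^\circ$ plus $(\boldsymbol\Pi/\delta-\mathbf I)\mathbf h-\boldsymbol\xi_\lambda$. Hence, on the same ball,

$$\langle\mathbf v,\mathbf h\rangle\ge\Gamma-\Psi\ge Q-o(k\lambda^2).\tag{11}$$

Let $\mathbf z_j$ be the iterates of the stage, $\boldsymbol\Delta_j=\mathbf z_j-\mathbf z_{j-1}$ and $\boldsymbol\Delta_0=\mathbf 0$. The projection is affine, so lines 4–5 perform a unit proximal gradient step on $\delta F_\lambda$ from $\mathbf z_j+w\boldsymbol\Delta_j$. The smooth part is convex with a 1-Lipschitz gradient, and the proximal subproblem is $(1-\delta)$-strongly convex. Comparing the values of this subproblem at $\mathbf z_{j+1}$ and $\mathbf z_j$ gives

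$$\delta F_\lambda(\mathbf z_{j+1})+\tfrac{1-\delta}2\|\boldsymbol\Delta_{j+1}\|^2\le\delta F_\lambda(\mathbf z_j)+\tfrac{w^2}2\|\boldsymbol\Delta_j\|^2.$$

By (5), (7) and (9), $F_\lambda(\mathbf z_0)=O(k\lambda^2)$. Since $F_\lambda\ge0$, $w<1$ and $\delta\to0$, summation gives

$$F_\lambda(\mathbf z_j)\le F_\lambda(\mathbf z_0),\qquad\sum_j\|\boldsymbol\Delta_j\|^2=O(\delta k\lambda^2).\tag{12}$$

If $\mathbf z_j$ lies in the ball of half the radius, (12) puts $\mathbf z_{j+1}$ in the full ball. Then (9), (10) and (12) put it back in the half ball. So the iterates never leave the half ball.

The vector tested in line 6 is $\tilde{\mathbf x}-\mathbf x=(\mathbf I-\boldsymbol\Pi)(w\boldsymbol\Delta_j-\boldsymbol\Delta_{j+1})$. By (12), its norm falls below $\delta\lambda\sqrt m/L$ within $O(L/\delta)$ iterations. The optimality condition of the proximal step says that $\mathbf v=(\tilde{\mathbf x}-\mathbf x)/\delta$ lies in $\partial F_\lambda(\mathbf z_{j+1})$. At termination $\|\mathbf v\|=o(\sqrt k\lambda)$, so (11) gives $Q=o(k\lambda^2)$. The remaining claims follow from (6) and $\Gamma-\Psi/2\le\langle\mathbf v,\mathbf h\rangle+Q/2$. ∎

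*Passing between stages.* The first threshold $\lambda$ is of order $\|\mathbf x^*\|$ w.h.p. It therefore lies in $\mathcal G$, and (9) holds for $\mathbf z_0=\mathbf 0$ because $k\to\infty$.

Suppose that a stage satisfying (9) ends at $\mathbf z$, and that $c\lambda\in\mathcal G$. From $c^2F_\lambda^\circ\le F_{c\lambda}^\circ\le F_\lambda^\circ$ and (5),

$$\tfrac\eta2\|\mathbf z_\lambda-\mathbf z_{c\lambda}\|^2\le F^\circ_\lambda(\mathbf z_\lambda)-F^\circ_{c\lambda}(\mathbf z_{c\lambda})\le(1-c^2)C_0k\lambda^2.$$

By (7), $F_\lambda(\mathbf z_\lambda)=F_\lambda^\circ(\mathbf z_\lambda)+o(k\lambda^2)$ on $\mathcal G$. Since $F_{c\lambda}\le F_\lambda$, Lemma 2 gives

$$F_{c\lambda}(\mathbf z)-F_{c\lambda}(\mathbf z_{c\lambda})\le\big((1-c^2)C_0+o(1)\big)k\lambda^2.$$

Thus (9) holds at $c\lambda$ if $c\ge c_0(q,\eta)$. We also require $c_0\ge1-\eta$.

*Stopping.* Since $\mathbf x-\mathbf z=\boldsymbol\Pi(\mathbf x^*-\mathbf z)$, Lemma 2 and (7) give

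$$\sqrt{2L/n}\,\|\mathbf x-\mathbf z\|/\alpha=r(\lambda)+o(1)$$

at the end of each stage. At the smallest point of $\mathcal G$, (4) gives $r(\lambda)\ge1-4\eta-o(1)$. So the algorithm stops at some $\lambda\in\mathcal G$, after $O(\ln k)$ stages. There $r(\lambda)\ge1-5\eta-o(1)$, and (4) implies $(\tau/\lambda)^{q/2}\ge1-7\eta$. Finally, $r(\lambda)\le1-\eta$ gives

$$\|\mathbf z-\mathbf x^*\|^2\le\big(\|\mathbf d_\lambda\|+o(\sqrt k\lambda)\big)^2\le\frac{m\lambda^2}{2L}\le(1-7\eta)^{-4/q}\mathcal D.\qquad∎$$

## Appendix B
## Proof of Proposition 1

For $r\ge s$, let $\mathbf Y_\ell=\mathbf u_\ell+\sqrt{r/N}\,\mathbf g_\ell$, with independent standard Gaussians $\mathbf g_\ell$. Put $\mathbf T=\sum_\ell\mathbf Y_\ell=\mathbf u+\sqrt r\,\mathbf g$ and $\mathbf T_\ell=\mathbf T-\mathbf Y_\ell$. Write $\mathbf Y$ for the whole family and $\mathbf Y_{-\ell}$ for the family without $\mathbf Y_\ell$.

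Let $\boldsymbol\rho$ and $\boldsymbol\rho_\ell$ be the scores of $\mathbf T$ and $\mathbf T_\ell$, with Fisher informations $\mathcal J=\mathbb E\|\boldsymbol\rho\|^2$ and $\mathcal J_\ell=\mathbb E\|\boldsymbol\rho_\ell\|^2$. Recall that $\boldsymbol\rho=-\mathbb E[\mathbf g\mid\mathbf T]/\sqrt r$, so $\mathcal J\le d/r$. Define

$$\varphi(r)=h(\mathbf T)-\frac1N\sum_\ell h(\mathbf T_\ell)-\frac d2\ln\frac1t.$$

By de Bruijn's identity, $\varphi'(r)=\frac12\big(\mathcal J-\frac tN\sum_\ell\mathcal J_\ell\big)$.

*A variance inequality.* We claim that

$$\sum_\ell\mathbb E\|\mathbb E[\boldsymbol\rho\mid\mathbf Y_{-\ell}]\|^2\le(N-1)\mathcal J+2\sqrt{2N\kappa d}/r.\tag{13}$$

Let $\mathbf O=\sqrt\nu\,\boldsymbol\rho+\mathbf g'$, where $\nu>0$ and $\mathbf g'$ is a new standard Gaussian. The chain rule gives

$$I(\mathbf Y;\mathbf O)\le\sum_\ell I(\mathbf Y_\ell;\mathbf O,\mathbf Y_{>\ell}\mid\mathbf Y_{<\ell})\le N\kappa+\sum_\ell I(\mathbf Y_\ell;\mathbf O\mid\mathbf Y_{-\ell}).$$

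By the capacity bound for the Gaussian channel,

$$I(\mathbf Y_\ell;\mathbf O\mid\mathbf Y_{-\ell})\le\tfrac\nu2\big(\mathcal J-\mathbb E\|\mathbb E[\boldsymbol\rho\mid\mathbf Y_{-\ell}]\|^2\big).$$

The derivative of $I(\boldsymbol\rho;\mathbf O)$ in $\nu$ is half the minimum mean-squared error [25], and this error decreases in $\nu$. Therefore

$$I(\mathbf Y;\mathbf O)=I(\boldsymbol\rho;\mathbf O)\ge\tfrac\nu2\big(\mathcal J-\mathbb E\|\mathbb E[\boldsymbol\rho\mid\mathbf O]\|^2\big).$$

The divergence of a law from the standard Gaussian is at least half the squared norm of its mean. Hence

$$r\,\mathbb E\|\mathbb E[\boldsymbol\rho\mid\mathbf O]\|^2=\mathbb E\|\mathbb E[\mathbf g\mid\mathbf O]\|^2\le2I(\mathbf g;\mathbf O)\le2I(\boldsymbol\rho;\mathbf O)\le\nu d/r.$$

These four displays bound the left side of (13) by $(N-1)\mathcal J+\nu d/r^2+2N\kappa/\nu$. Optimizing over $\nu$ proves (13).

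*Comparison of scores.* Let $\tilde{\boldsymbol\rho}_\ell$ be the score of $\mathbf T_\ell$ conditionally on $\mathbf u_\ell$, and put $e_\ell(r)=\mathbb E\|\tilde{\boldsymbol\rho}_\ell-\boldsymbol\rho_\ell\|^2$. If $\mathbf n_\ell$ is the Gaussian part of $\mathbf T_\ell$, then

$$\tilde{\boldsymbol\rho}_\ell=-\mathbb E[\mathbf n_\ell\mid\mathbf T_\ell,\mathbf u_\ell,\mathbf g_\ell]/(tr).$$

Consequently, $\mathbb E[\tilde{\boldsymbol\rho}_\ell\mid\mathbf T]=\boldsymbol\rho$ and $\mathbb E[\tilde{\boldsymbol\rho}_\ell\mid\mathbf T_\ell]=\boldsymbol\rho_\ell$. By de Bruijn's identity, $\frac{d}{dr}I(\mathbf u_\ell;\mathbf T_\ell)=-\frac t2e_\ell(r)$, so $\int_s^\infty e_\ell\,dr\le4\kappa$. Moreover,

$$\mathcal J=\mathbb E\langle\boldsymbol\rho,\tilde{\boldsymbol\rho}_\ell\rangle\le\frac1{2t}\mathbb E\|\mathbb E[\boldsymbol\rho\mid\mathbf Y_{-\ell}]\|^2+\frac t2\mathcal J_\ell+\sqrt{d\,e_\ell/r}.$$

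Averaging over $\ell$ and using (13) gives

$$\varphi'(r)\le\frac{2\sqrt{\kappa d}}r+\frac1N\sum_\ell\sqrt{d\,e_\ell/r}.$$

By Cauchy–Schwarz, the integral of the right side over $[s,se^\Lambda]$ is at most $4\Lambda\sqrt{\kappa d}$. Finally, $h(\mathbf T)\ge\frac d2\ln(2\pi er)$ and $h(\mathbf T_\ell)\le\frac d2\ln(2\pi e(tr+M/d))$. These give $\varphi(se^\Lambda)\ge-Me^{-\Lambda}/s$, and the proposition follows. ∎

## Appendix C
## Proof of Theorem 2

By averaging, we may take the matrix and the decoder to be deterministic. Write $x_i^*=\sqrt{V_i}\,G_i$. Fix $0<\epsilon<1<K$ and an integer $N\ge2$, and put $t=1-1/N$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on these parameters, but not on the matrix or decoder. The constant $C$ depends only on the prior. Set

$$P=\tau^{2-q}=k\tau^2/n,\qquad s=PL^{-8/q}.$$

Note that $\ln\tau\sim L/q$ and $k\ln L=o(m)$.

*Step 1: Normalizing the matrix.* Let $\mathbf a_i$ be the columns of $\mathbf A$. We use the reweighting theorem of Cohen *et al.* [26]. For every $\mu>0$, it provides weights $\omega_i\in[0,1]$, equal to one outside a set $\mathcal E$ of at most $m/\mu$ indices, such that

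$$\omega_i\mathbf a_i^T\Big(\sum_j\omega_j\mathbf a_j\mathbf a_j^T\Big)^\dagger\mathbf a_i\le\mu\quad\text{for all }i.$$

Take $\mu=Lm/n$. Factor $\sum_j\omega_j\mathbf a_j\mathbf a_j^T=\mathbf R\mathbf R^T$, where $\mathbf R$ has full column rank $d\le m$. Let $\mathbf B$ have columns $\mathbf b_i=\sqrt{\omega_i}\,\mathbf R^\dagger\mathbf a_i$. Then

$$\mathbf B\mathbf B^T=\mathbf I_d,\qquad\|\mathbf b_i\|^2\le Lm/n,\qquad|\mathcal E|\le n/L,\qquad\mathbf a_i=\mathbf R\mathbf b_i\ \ (i\notin\mathcal E).$$

Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_d)$ be independent of everything else. For a random $\mathbf v\in\mathbb R^n$, write $h_s(\mathbf v)=h(\mathbf B\mathbf v+\sqrt s\,\mathbf g)$, which is zero if $d=0$. We use four standard facts.

**(F1)** $|h_s(\mathbf v)-h_s(\mathbf v')|\le(m\,\mathbb E\|\mathbf B(\mathbf v-\mathbf v')\|^2/s)^{1/2}$. The same holds conditionally on a discrete variable. This follows from the HWI inequality [27], which bounds an entropy increase by the quadratic Wasserstein distance times the square root of the Fisher information. That information is at most $m/s$ here.

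**(F2)** $h_s(\mathbf v+\mathbf f)\le h_s(\mathbf v)+H(\mathbf f)$ for discrete $\mathbf f$.

**(F3)** A random subset of $\{1,\dots,n\}$ with mean size $j=O(k)$ has entropy at most $j\ln(en/j)\le jL+o(m)$.

**(F4)** Let $\zeta_i\ge0$ be i.i.d. and nonzero with probability $O(k/n)$. If $|v_i|\le\zeta_i$ for all $i$, with arbitrary dependence, then $\mathbb E\|\mathbf B\mathbf v\|^2=O(m\,\mathbb E\zeta_1^2)$.

To verify (F4), use $\|\mathbf B\mathbf v\|\le\sup_{\|\boldsymbol\theta\|\le1}\sum_i\zeta_i|\langle\mathbf b_i,\boldsymbol\theta\rangle|$. By symmetrization and contraction [28, Thm. 4.12], the root mean square of this supremum is at most $\sqrt n\,\mathbb E\zeta_1+4(m\,\mathbb E\zeta_1^2)^{1/2}$. Cauchy–Schwarz gives $n(\mathbb E\zeta_1)^2=O(k)\mathbb E\zeta_1^2$.

For vectors with independent centered entries, we simply have $\mathbb E\|\mathbf B\mathbf v\|^2\le m\max_i\mathbb Ev_i^2$.

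*Step 2: A small error forces many entries to be located.* Let $\mathcal L=\{i:|\hat x_i|\ge\epsilon\tau\}$. Every $i\in\mathcal L$ satisfies $|x_i^*|\ge\epsilon\tau/2$ or $|\hat x_i-x_i^*|\ge\epsilon\tau/2$. So there is a constant $C_\epsilon$ such that, outside an event of vanishing probability, $\|\hat{\mathbf x}-\mathbf x^*\|^2\le2\mathcal D/q$ implies $|\mathcal L|\le C_\epsilon k$. Replace $\mathcal L$ by the empty set whenever it is larger than this. Define

$$\mathcal S=\{i\notin\mathcal E:\epsilon^2\tau^2\le V_i\le K\tau^2\},\qquad\mathcal W=\mathcal L\cap\mathcal S.$$

Since $\mathbb E|\mathcal S|=O(k)$ and $\mathcal L$ is a function of $\mathbf y$,

$$H(\mathcal W\mid\mathbf y)=O(k),\qquad H(\mathcal W\mid\mathcal S)=O(k).\tag{14}$$

When $\mathcal L$ has not been replaced,

$$\|\hat{\mathbf x}-\mathbf x^*\|^2+\tau^2|\mathcal W|\ge Y:=\sum_{i\in\mathcal S}\min\{(|x_i^*|-\epsilon\tau)_+^2,\tau^2\}.$$

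Compare $\mathbb EY$ with $n\,\mathbb E\min(X^2,\tau^2)\sim2\mathcal D/q$. Restricting the sum to $\mathcal S$ loses at most $C(1/L+\epsilon^{2-q}+K^{-q/2})\mathcal D$. The shift by $\epsilon\tau$ loses at most $n\,\mathbb E\min(X^2,2\epsilon\tau^2)\le C\epsilon^{1-q/2}\mathcal D$. Also, $\operatorname{Var}Y=O(k\tau^4)=o(\mathcal D^2)$. Since $k\tau^2/\mathcal D=2/q-1$, we conclude that

$$\mathbb E\min\Big\{\frac{\|\hat{\mathbf x}-\mathbf x^*\|^2}{\mathcal D},\frac2q\Big\}\ge\frac2q-\Big(\frac2q-1\Big)\frac{\mathbb E|\mathcal W|}k-C(\epsilon^{1-q/2}+K^{-q/2})-o(1).\tag{15}$$

It remains to bound $\mathbb E|\mathcal W|$.

*Step 3: A little noise loses little information.* Let $\mathbf x^\circ$ be $\mathbf x^*$ with the entries in $\mathcal E$ and in $\mathcal H=\{i:V_i>K\tau^2\}$ set to zero. Put $\mathbf y^\circ=\mathbf B\mathbf x^\circ+\sqrt s\,\mathbf g$.

**Lemma 3.** $H(\mathcal W\mid\mathbf y^\circ)\le CK^{-q/2}m+o(m)$.

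*Proof:* Let $\mathbf y'=\mathbf y+\sqrt s\,\mathbf R\mathbf g$, $\mathbf V=(V_i)$ and $\mathbf M=\sum_iV_i\mathbf b_i\mathbf b_i^T$. By (14),

$$H(\mathcal W\mid\mathbf y')\le O(k)+I(\mathbf V;\mathbf y\mid\mathbf y').$$

Given $\mathbf V$, the vector $\mathbf y$ is Gaussian with covariance at least $\mathbf R\mathbf M\mathbf R^T$. Hence

$$I(\mathbf V;\mathbf y\mid\mathbf y')=I(\mathbf V;\mathbf g\mid\mathbf y')\le I(\mathbf g;\mathbf y'\mid\mathbf V)\le\tfrac12\mathbb E\ln\det(\mathbf I+s\mathbf M^{-1}).$$

For each eigenvalue $\sigma$ of $\mathbf M$, we use

$$\ln\Big(1+\frac s\sigma\Big)\le\ln\Big(1+\frac1{L\sigma}\Big)+\ln\Big(1+\frac s{\sigma+1/L}\Big).$$

Each $\sigma$ is a convex combination of the $V_i$, with weights $\langle\mathbf b_i,\mathbf e\rangle^2$ for its unit eigenvector $\mathbf e$. By Jensen's inequality, the first terms have expected sum at most $m\,\mathbb E\ln(1+1/(LV))$. This is $o(m)$ by (A2).

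For the second terms, let $v_1=\tau^2L^{-8/q}$ and $p=\mathbb P(V\ge v_1)\asymp L^3m/n$. The matrix $\mathbf M_1=\sum_{V_i\ge v_1}\mathbf b_i\mathbf b_i^T$ satisfies

$$\mathbb E\|\mathbf M_1-p\mathbf I\|_F^2\le p\sum_i\|\mathbf b_i\|^4\le pLm^2/n.$$

Since $\mathbf M\succeq v_1\mathbf M_1$, the expected number of eigenvalues $\sigma<pv_1/2$ is $O(m/L^2)$. Each contributes at most $\ln(1+sL)=O(L)$. Each other eigenvalue contributes at most $2s/(pv_1)=O(L^{-4})$. Thus $H(\mathcal W\mid\mathbf y')=o(m)$.

Finally, $\mathbf y'=\mathbf A(\mathbf x^*-\mathbf x^\circ)+\mathbf R\mathbf y^\circ$, so

$$H(\mathcal W\mid\mathbf y^\circ)\le H(\mathcal W\mid\mathbf y')+I(\mathbf x^*-\mathbf x^\circ;\mathbf x^\circ,\mathcal S,\mathcal W).$$

Given $\mathcal H$, the vector $\mathbf x^*-\mathbf x^\circ$ is independent of $(\mathbf x^\circ,\mathcal S)$. The last term is therefore at most $H(\mathcal H)+H(\mathcal W\mid\mathcal S)$. Now apply (F3) and (14), with $\mathbb E|\mathcal H|\le CK^{-q/2}k$. ∎

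*Step 4: Separating the located entries.* Define $v_0$ by $v_0^{1-q/2}=PL^{-10/q}$. Let $\bar{\mathbf x}$ be $\mathbf x^\circ$ with the entries having $V_i<v_0$ set to zero. Let $\mathbf v$ be $\bar{\mathbf x}$ with the entries in $\mathcal W$ also set to zero. Let $\mathbf f$ be $\mathbf x^*$ restricted to $\mathcal W$ and rounded to multiples of $\Delta=\tau L^{-5/q}$. Then

$$\mathbf x^\circ=\mathbf v+\mathbf f+\mathbf r,\qquad\mathbb E\|\mathbf B\mathbf r\|^2=O(mPL^{-10/q})=o(ms).\tag{16}$$

Here we used $\mathbb E[V;V<v_0]=O(v_0^{1-q/2})$ for the small entries and (F4) for the rounding errors.

Put $Z=(\mathcal W,\mathbf f)$. An integer $j$ can be encoded in $\ln3+2\ln(1+|j|)$ nats. Summing these lengths over $\mathcal S\supseteq\mathcal W$ gives

$$H(Z\mid\mathcal W)=O(k\ln L)=o(m).\tag{17}$$

We next show that $\mathbf v$ says little about $\mathcal W$. For $i\notin\mathcal E$, we have $p_1:=\mathbb P(i\in\mathcal S)=O(k/n)$ and $\mathbb P(\bar x_i=0)\ge1/2$. By independence of the entries, for every fixed set $W$ and Borel set $E$,

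$$\mathbb P(\mathcal W=W,\ \mathbf v\in E)\le(2p_1)^{|W|}\,\mathbb P(\bar{\mathbf x}\in E).$$

Let $\psi(W,\cdot)\le(2p_1)^{|W|}$ be the corresponding density with respect to the law of $\bar{\mathbf x}$. Writing $\mathrm{KL}$ for the divergence between laws, we get, for large $n$,

$$H(\mathcal W\mid\mathbf v)=\mathrm{KL}(\mathbf v\,\|\,\bar{\mathbf x})-\mathbb E\ln\psi(\mathcal W,\mathbf v)\ge L\,\mathbb E|\mathcal W|.\tag{18}$$

By (F1) and (16), $h(\mathbf y^\circ\mid Z)\ge h_s(\mathbf v)-I(Z;\mathbf v)-o(m)$. Adding $I(Z;\mathbf y^\circ)$ to both sides gives

$$h_s(\mathbf x^\circ)\ge h_s(\mathbf v)+H(Z\mid\mathbf v)-H(Z\mid\mathbf y^\circ)-o(m).$$

With Lemma 3, (17) and (18), this becomes

$$h_s(\mathbf x^\circ)\ge h_s(\mathbf v)+L\,\mathbb E|\mathcal W|-CK^{-q/2}m-o(m).\tag{19}$$

*Step 5: Thinning.* Assign each index to one of $N$ groups, uniformly and independently of everything else. A subscript $\ell$ will keep only the entries of group $\ell$, and a subscript $-\ell$ will delete them. The estimates (16) and (17) also hold after this deletion, and the surviving part of $\mathcal W$ has mean size $t\,\mathbb E|\mathcal W|$. By (F1)–(F3),

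$$h_{ts}(\mathbf x^\circ_{-\ell})\le h_{ts}(\mathbf v_{-\ell})+tL\,\mathbb E|\mathcal W|+o(m).\tag{20}$$

We apply Proposition 1 to $\mathbf u_\ell=\mathbf B\mathbf v_\ell$. Writing $\mathbf v$ as $\bar{\mathbf x}$ minus its restriction to $\mathcal W$, and using (F4), we can take $M=O(mP)$.

To bound $\kappa$, let $\Xi_\ell$ list the triples $(i,V_i,G_i)$ in group $\ell$ with $V_i\ge v_0$. Define $\Xi_{-\ell}$ in the same way for the other groups. An index appears in these two lists with probabilities $\pi_1=p_0/N$ and $\pi_2=tp_0$, where $p_0=\mathbb P(V\ge v_0)=L^{O(1)}k/n$. It never appears in both. Computing the likelihood ratio for each index gives

$$I(\Xi_\ell;\Xi_{-\ell})\le n\Big(\pi_1\ln\frac1{1-\pi_2}+\pi_2\ln\frac1{1-\pi_1}\Big)\le np_0^2=o(k).$$

The vector $\mathbf v_\ell$ is determined by $\Xi_\ell$ and one bit for each index of $\mathcal S$ in group $\ell$. The same holds for the other groups, once their labels are included in $\Xi_{-\ell}$, which does not change the likelihood ratio. So we can take $\kappa=o(k)+\mathbb E|\mathcal S|\ln2=O(m/L)$.

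Choose $\Lambda=(10/q)\ln L$. Then $\Lambda\sqrt{\kappa d}=O(m\ln L/\sqrt L)$ and $Me^{-\Lambda}/s=O(mL^{-2/q})$. Proposition 1 yields

$$h_s(\mathbf v)\ge\frac1N\sum_\ell h_{ts}(\mathbf v_{-\ell})+\frac d2\ln\frac1t-o(m).\tag{21}$$

*Step 6: Thinning acts as a change of scale.* Let $V'$ be distributed as $t^{-2/q}V$ with probability $t$, and be zero otherwise. By (A2), its tail is also $c_Vv^{-q/2}(1+O(v^{-\gamma}))$. We may assume $\gamma<(2-q)/4$. Coupling $V$ and $V'$ through their quantiles gives $|\sqrt V-\sqrt{V'}|=O((1+V)^{1/2-\gamma})$. Hence

$$\mathbb E[(\sqrt V-\sqrt{V'})^2;\ V\le K\tau^2]=O(P\tau^{-4\gamma})=o(s).\tag{22}$$

Use this coupling independently for each index. Set $x_i'=\sqrt{V_i'}\,G_i$ if $i\notin\mathcal E$ and $V_i'\le t^{-2/q}K\tau^2$, and set $x_i'=0$ otherwise. Then $\mathbf x'$ has the law of $t^{-1/q}\mathbf x^\circ_{-\ell}$.

The set where $\max(V_i,V_i')>K\tau^2$ has mean size at most $CK^{-q/2}k$. On this set, round $\mathbf x^\circ-\mathbf x'$ to multiples of $\Delta$. By (F3) and the encoding used for (17), the rounded vector has entropy at most $CK^{-q/2}m+o(m)$. By (22) and (F4), the rest of $\mathbf x^\circ-\mathbf x'$ has an image under $\mathbf B$ of mean square $o(ms)$. So (F1) and (F2) give

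$$h_s(\mathbf x^\circ)\le h_s(\mathbf x')+CK^{-q/2}m+o(m).$$

Raising the noise variance from $s$ to $t^{1-2/q}s$ can only increase $h_s(\mathbf x')$. Rescaling by $t^{1/q}$, we obtain

$$h_s(\mathbf x^\circ)\le h_{ts}(\mathbf x^\circ_{-\ell})+\frac dq\ln\frac1t+CK^{-q/2}m+o(m).\tag{23}$$

*Step 7: Conclusion.* Average (20) and (23) over $\ell$, and combine them with (19) and (21). All differential entropies are finite and cancel, leaving

$$\frac{L\,\mathbb E|\mathcal W|}N\le\Big(\frac1q-\frac12\Big)d\ln\frac1t+CK^{-q/2}m+o(m).$$

Since $d\le m$,

$$\limsup\frac{\mathbb E|\mathcal W|}k\le N\ln\frac N{N-1}+CNK^{-q/2}.$$

Insert this bound in (15), whose left side does not depend on $\epsilon$, $K$ or $N$. Let $\epsilon\to0$ and $K\to\infty$, and then $N\to\infty$. The right side tends to $2/q-(2/q-1)=1$. ∎
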